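# STRUCTURE IDENTIFICATION WITH VALIDATION DATA - A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Model Selection, Validation, Laws of Large Numbers.

## Abstract

Johansen and Weyer proved that fitting parameters on one half of a data record, and choosing the model structure on the other half, asymptotically gives the smallest expected prediction error in the model set. We give a short, self-contained proof. The validation sum is a difference of two cumulative sums, so one of their two uniform convergence hypotheses can be dropped. The other follows from a variance estimate for a single model and the triangle inequality.

## 1 Introduction

A common way of choosing between model structures is to fit each of them on part of the data and compare their predictions on the rest, see the survey [1]. When the data come from a dynamical system, the fitted models are correlated with the samples on which they are tested, and this appears to complicate the analysis.

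Consider a record

$$Z_{2l}=(z_1,\dots,z_{2l}),\qquad z_t=(u_t,y_t)\in R^r\times R^m$$

of inputs and outputs. The main theorem of Johansen and Weyer [2, Theorem 3] says that the selected model is asymptotically optimal if two uniform laws of large numbers hold, one for the fitting criterion and one for the validation criterion. Their Lemma 4 derives these laws from assumptions on the system and the model set. It uses a bracketing theorem from [3] and two results from [4]: a strong law for exponentially forgetting sequences, and the fact that the squared errors, as well as their supremum over the model set, inherit exponential forgetting.

We prove both the theorem and the lemma without quoting any of these results. There are two simplifications.

1. The validation criterion is a linear combination of the fitting criteria at two sample sizes. Hence the second uniform law follows from the first by subtraction, and the dependence between the two halves of the record never has to be examined.
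2. The root mean square error changes by at most $\epsilon$ when the predictions change by at most $\epsilon$. Hence neither brackets nor the supremum of the squared errors is needed, and probability enters only for one fixed model at a time.

The individual devices are classical. Subtracting partial sums is the basic step in Agnew's theory of deferred means [5]. The comparison of an empirical minimizer with a fixed competitor is standard [6, Lemma 8.2], and its role in identification is discussed in [7]. Applied twice, it shortens the proof of the theorem in [2], but it still requires both uniform laws. The passage from pointwise to uniform convergence through a finite net is treated in general in [8], and empirical norms are customary in least squares theory [9]. Our variance estimate follows the scheme of Ljung [10], combined with Rajchman's subsequence of squares and Etemadi's use of monotonicity [11]. The contribution here is the resulting reduction of the proof. Related work includes the study of validation for Markov processes in [12], and a later paper on convergence proofs by the authors of [2], namely [13], which we have not been able to consult.

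Section 2 states the assumptions and treats a single model. Section 3 proves the main theorem and then verifies its hypothesis.

## 2 Assumptions and a Preliminary Result

Let $\mathcal S$ be any set of structures, with parameter sets $\Theta_S$, and let

$$\mathcal M=\{(S,\theta)\mid S\in\mathcal S,\ \theta\in\Theta_S\}.$$

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(E|X|^p)^{1/p}$. The data and their approximations below take values in a convex set $\mathcal Z$ containing $0$, which may be all of $R^{r+m}$. A model $M$ has a predictor $\hat y_t(M,Z_{t-1})$, and we put

$$h_t(M,Z_t)=|y_t-\hat y_t(M,Z_{t-1})|^2,\qquad V_l(M)=\frac1l\sum_{t=1}^l h_t(M,Z_t),$$

$$\overline V(M)=\lim_{l\to\infty}EV_l(M).$$

As in [2], this limit is taken to exist for every model considered. The following assumptions come from [2] and keep their labels.

**Assumption M1.** For each $\epsilon>0$ there is a finite set of models $\mathcal M_\epsilon$, not necessarily contained in $\mathcal M$, such that every $M\in\mathcal M$ has an $N\in\mathcal M_\epsilon$ with

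$$\sup_{t,Z_{t-1}}|\hat y_t(M,Z_{t-1})-\hat y_t(N,Z_{t-1})|\le\epsilon. \tag{1}$$

□

**Assumption S1.** The data are exponentially forgetting of order 4. That is, for each $s$ there is a sequence $(z_t^s)_{t\ge s}$, independent of $Z_s$, with $z_s^s=0$ and $\|z_t-z_t^s\|_4\le C\lambda^{t-s}$. The constants $C$ and $\lambda\in(0,1)$ do not depend on $s,t$.

□

Independence refers to the whole sequence $z_t^s=(u_t^s,y_t^s)$, $t\ge s$. This is implicit in [2], and it is needed for the result to be true, see Remark 1. Taking $s=t$ gives $\|z_t\|_4\le C$. We set $z_t^s=0$ for $t<s$, so that for all $s,t$

$$\|z_t^s\|_4\le 2C,\qquad \|z_t-z_t^s\|_4\le C\lambda^{\max(t-s,\,0)}. \tag{2}$$

**Assumption M2.** Each model $M$ in each net $\mathcal M_\epsilon$ has the following properties.

1. The predictor is differentiable in the data.
2. There are convex functions $g_{t,j}$ such that $|\partial h_t/\partial z_{t-j}|\le g_{t,j}$ on $\mathcal Z^t$, for $1\le j<t$.
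3. For each $B$ there are $C$ and $\lambda\in(0,1)$ such that $\|g_{t,j}(w_1,\dots,w_t)\|_4\le C\lambda^j$ for all $t,j$ and all random $w_i\in\mathcal Z$ with $\|w_i\|_4\le B$.
4. The sequence $h_t(M,0,\dots,0)$ is bounded.

□

This asks a little less than M2 in [2]. It concerns only the nets, $g_{t,j}$ may depend on $z_t$, and the constants may depend on the model and on $B$.

**Lemma 1** *If S1 holds and $M$ has the properties in M2, then $V_l(M)\to\overline V(M)$ with probability one.*

**Proof.** We suppress $M$, and write $h_t$ and $\hat y_t$ for the values at the actual data. By (2), item 3 of M2 applies with one $B$ to all arguments used below. Let $\lambda$ be the larger of the rates in S1 and M2, and put $\rho=\sqrt\lambda$. The letter $C$ denotes varying constants that do not depend on any time index.

For $s\le t$, consider

$$A=(z_1,\dots,z_{t-1},z_t^s),\qquad A'=(z_1^s,\dots,z_{t-1}^s,z_t^s).$$

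On a segment, a non-negative convex function is at most the sum of its values at the endpoints. The mean value theorem therefore gives

$$|h_t(A)-h_t(A')|\le\sum_{j=1}^{t-1}\bigl(g_{t,j}(A)+g_{t,j}(A')\bigr)\,|z_{t-j}-z_{t-j}^s|.$$

Using $\|XY\|_2\le\|X\|_4\|Y\|_4$, M2 and (2), we get

$$\|h_t(A)-h_t(A')\|_2\le C\sum_{j\ge1}\lambda^{\max(t-s,\,j)}\le C\sum_{j\ge1}\rho^{\,t-s+j}\le C\rho^{\,t-s}. \tag{3}$$

When $s=t$, we have $A'=0$ and $h_t(A)=|\hat y_t|^2$. Thus (3) and item 4 of M2 give $\|\hat y_t\|_4\le C$. It follows that $\|h_t\|_2\le C$ and that, for every $s\le t$,

$$\|h_t-h_t(A)\|_2=\bigl\|(y_t-y_t^s)^T(y_t+y_t^s-2\hat y_t)\bigr\|_2\le C\rho^{\,t-s}. \tag{4}$$

Since $h_t(A')$ is independent of $h_s$, (3) and (4) yield

$$|\mathrm{Cov}(h_s,h_t)|=|\mathrm{Cov}(h_s,\,h_t-h_t(A'))|\le C\rho^{\,t-s}.$$

Summing gives $\mathrm{Var}\,V_l\le C/l$. Hence $\sum_n(V_{n^2}-EV_{n^2})^2$ has finite expectation, and $V_{n^2}\to\overline V$ with probability one. Finally, since $h_t\ge0$,

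$$\frac{n^2}{(n+1)^2}V_{n^2}\le V_l\le\frac{(n+1)^2}{n^2}V_{(n+1)^2}\qquad\text{for } n^2\le l\le(n+1)^2,$$

so the whole sequence converges.

□

## 3 Identification of Structure and Parameters

The validation criterion uses the second half of the record, after a gap of $k$ samples:

$$V_l'(M)=\frac1{l-k}\sum_{t=l+k+1}^{2l}h_t(M,Z_t).$$

The gap $k\ge0$ may be fixed, or may vary with $l$ subject to $\limsup k/l<1$.

**Assumption A1.** With probability one, $V_l(S,\cdot)$ has a minimizer $\hat\theta_{S,l}\in\Theta_S$ for all $l$ and $S$. We write $\hat M_{S,l}=(S,\hat\theta_{S,l})$.

□

**Assumption A2.** With probability one, $V_l'$ has a minimizer $\hat M_{2l}$ in $\{\hat M_{S,l}\mid S\in\mathcal S\}$ for all $l>k$.

□

Ties are broken arbitrarily. The next result is Theorem 3 of [2], with its second hypothesis turned into a conclusion.

**Theorem 1** *Assume A1, A2 and*

$$\sup_{M\in\mathcal M}|V_l(M)-\overline V(M)|\to0\quad\text{w.p. }1. \tag{5}$$

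*Then (5) also holds for $V_l'$, and*

$$\overline V(\hat M_{2l})\to\inf_{M\in\mathcal M}\overline V(M)\quad\text{w.p. }1. \tag{6}$$

**Proof.** Fix a realization on which the hypotheses hold. Uniformly on $\mathcal M$,

$$(l-k)V_l'=2l\,V_{2l}-(l+k)V_{l+k}=(l-k)\overline V+o(l), \tag{7}$$

which proves the first claim. Write $\approx$ when two quantities differ by $o(1)$. For any fixed $M=(S,\theta)$,

$$\overline V(\hat M_{2l})\approx V_l'(\hat M_{2l})\le V_l'(\hat M_{S,l})\approx V_l(\hat M_{S,l})\le V_l(M)\approx\overline V(M). \tag{8}$$

Thus $\limsup_l\overline V(\hat M_{2l})\le\overline V(M)$ for every $M\in\mathcal M$. Since $\hat M_{2l}\in\mathcal M$, (6) follows.

□

The chain (8) evaluates $V_l'$ only at fitted models. If its uniform convergence there is assumed, as in [2], then (8) alone is the proof, for any gap and any split of the data.

Consistency follows in the usual way. If $\mathcal M$ is a compact metric space on which $\overline V$ is continuous with a unique minimizer $M^\star$, then (6) forces every limit point of $\hat M_{2l}$ to be $M^\star$.

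It remains to verify (5).

**Lemma 2** *Assumptions S1, M1 and M2 imply (5).*

**Proof.** Let $M$ and $N$ be as in (1). The number $\sqrt{V_l}$ is the Euclidean norm of the stacked prediction errors, divided by $\sqrt l$. The triangle inequality gives

$$\bigl|\sqrt{V_l(M)}-\sqrt{V_l(N)}\bigr|\le\epsilon.$$

The same bound holds for $\sqrt{EV_l}=\|\sqrt{V_l}\|_2$, and therefore for its limit $\sqrt{\overline V}$. Consequently

$$\sup_{\mathcal M}\Bigl|\sqrt{V_l}-\sqrt{\overline V}\Bigr|\le2\epsilon+\max_{\mathcal M_\epsilon}\Bigl|\sqrt{V_l}-\sqrt{\overline V}\Bigr|.$$

By Lemma 1, with probability one the finite maximum tends to zero for each of $\epsilon=1,\frac12,\frac13,\dots$. Hence $\sqrt{V_l}\to\sqrt{\overline V}$ uniformly on $\mathcal M$. The limit is bounded by $1+\max_{\mathcal M_1}\sqrt{\overline V}$, so the squares converge uniformly too.

□

Together, Lemma 2 and Theorem 1 give the complete result of [2].

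**Corollary 1** *Under S1, M1, M2, A1 and A2, both $V_l$ and $V_l'$ converge to $\overline V$ uniformly on $\mathcal M$ with probability one, and (6) holds.*

□

We finish with two remarks on the hypotheses. Neither is used in the proofs.

**Remark 1.** In S1 it is not enough that each $z_t^s$ is separately independent of $Z_s$. Let $\xi,e_1,e_2,\dots$ be independent fair signs, and put $u_t=0$, $y_0=0$, $y_{2j-1}=e_j$ and $y_{2j}=\xi e_j$. Each $z_t$ is independent of $Z_{t-2}$, so the termwise condition holds with $z_t^s=z_t$ for $t\ge s+2$ and $z_t^s=0$ otherwise. The predictors $\theta y_{t-1}$, $|\theta|\le1$, satisfy M1 and M2 on $\mathcal Z=[-1,1]^2$. However, $V_l(\theta)\to1+\theta^2-\xi\theta$ uniformly, while $\overline V(\theta)=1+\theta^2$. The estimate tends to $\xi/2$, where $\overline V$ equals $5/4$ rather than its minimum $1$.

**Remark 2.** It is noted in [2] that other splits may be used if both lengths tend to infinity. This is correct when both uniform laws are assumed, by (8), but Corollary 1 needs some restriction on the split. Let the $y_t$ be independent Bernoulli variables with mean $1/4$, and take two structures with constant predictions $0$ and $1$. Validate on the $\lfloor\log_4\log_2l\rfloor$ samples following time $l$. For $l=2^j$, $j\ge4$, these windows are disjoint, and each consists entirely of ones with probability at least $1/j$. By the second Borel-Cantelli lemma, the inferior structure is selected infinitely often with probability one.

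## 4 Conclusions

The theorem of Johansen and Weyer reduces to the identity (7) and the chain (8), and needs only one uniform law of large numbers. Under their assumptions on the system and the model set, that law follows from one covariance estimate and the triangle inequality. The proof also shows that convergence requires neither independence nor a gap between the fitting data and the validation data.
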